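\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[breakable]{tcolorbox}
\newtcolorbox{greybox}{colback=black!8,boxrule=0pt,boxsep=0pt,breakable}
\newtcolorbox{orangebox}{colback=orange!15,boxrule=0pt,boxsep=0pt,breakable}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Instance optimality of the spherical\\ Johnson-Lindenstrauss construction}
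\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical construction for the Johnson-Lindenstrauss (JL) lemma draws each column of the projection matrix uniformly from the unit sphere. \citet{li2024} proved that it is a JL distribution and suggested that it outperforms the Gaussian one. We show that, measured by exponential moments of the distortion, it is the best construction for each input separately. Among all symmetric laws for i.i.d.\ unit-norm columns, the uniform law is the unique minimizer of every positive exponential moment, in every dimension and for every input with at least two non-zero entries. Given one additional row, it also dominates every symmetric unbiased column law, with no assumption on norms or tails. The optimal exponent is the value of a log-determinant program over correlation matrices. The proofs rest on a product inequality for positive semidefinite Markov kernels, which extends the exponential Welch-Sidelnikov bound to any number of vectors with arbitrary weights, and on a log-determinant form of the high-dimensional Hanson-Wright inequality.
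\end{abstract}

\noindent\textbf{Keywords:} Dimensionality reduction, Johnson-Lindenstrauss, Instance optimality, Hanson-Wright, Welch bound, Uncertainty estimation

\section{Introduction}

A random projection replaces a unit vector $x\in\R^n$ by $\Pi x=\sum_i x_iz_i$, where $z_1,\dots,z_n\in\R^m$ are the columns of a random matrix $\Pi$. In streaming computation the columns are usually drawn independently from one law, since a new column can then be generated whenever a new coordinate arrives. The designer chooses this law so as to control the distortion
\begin{equation}\label{eq:distortion}
\Delta=\norm{\Pi x}^2-1 .
\end{equation}

\begin{lemma}[JL lemma \citep{jl1984}]
For $0<\varepsilon,\delta<1/2$ there is a random matrix with $m=O(\varepsilon^{-2}\log(1/\delta))$ rows such that $\prob(|\Delta|\ge\varepsilon)\le\delta$ for each unit vector $x$.
\end{lemma}

Many column laws achieve this bound: Gaussian \citep{indyk1998}, binary-coin \citep{achlioptas2003}, sub-Gaussian \citep{matousek2008} and sparse \citep{kane2014}. For the worst input the problem is well understood. The order of $m$ is optimal \citep{kane2011,jayram2013}, the leading constant is $4$ \citep{burr2018}, and \citet{skorski2021} found the exact minimax failure probability. These results leave open which law is best on a given input, although performance does vary with the input \citep{skorski2023}.

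The spherical construction takes $z_i$ uniform on $\Sph$. It is used for incremental uncertainty estimation, and \citet{li2024} analyzed it through a high-dimensional Hanson-Wright inequality; see \citet{plan2025} for independent normalized columns acting on sets. Li obtained the constant $64$ for spherical and binary columns and $8(1+2\sqrt2)^2$ for Gaussian columns, and offered this gap as a possible reason for the success of spherical columns in practice. A gap between two upper bounds does not rank the constructions, and it says nothing about laws that nobody has tried.

\begin{greybox}
\textbf{Question}: Is there one column law that is best for every input at once, and is it the spherical law?
\end{greybox}

Some special cases are known. Sums of spherical vectors have been compared with Gaussian vectors in moments \citep{baernstein2002} and in tails \citep{nayar2016,pinelis2016}. If $x$ has two non-zero entries and the columns have unit norm, then $\Delta$ is a multiple of $\ip{z_1}{z_2}$, whose moments the uniform law minimizes \citep{welch1974,sidelnikov1974,tan2016}. If the non-zero entries of $x$ are all equal, then $e^{\lambda\Delta}$ is an $n$-positive definite kernel and \citet[Theorem~5.1]{bilyk2022} applies. Both of these arguments use convexity in the column law. For unequal weights one meets a product of \emph{different} smoothings of that law, and the convexity argument is no longer available. Table~\ref{tab:compare} summarizes the situation.

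\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}
\hline
 & Competitors & Inputs & Criterion & Precision\\ \hline
\citet{burr2018} & all & worst case & failure probability & $1+o(1)$\\ \hline
\citet{skorski2021} & all & worst case & failure probability & exact\\ \hline
\citet{pinelis2016} & Gaussian & every & upper tail & factor $2e^3/9$\\ \hline
\citet{sidelnikov1974} & unit-norm & $2$-sparse & moments & exact\\ \hline
\citet{bilyk2022} & unit-norm & equal weights & exponential moments & exact\\ \hline
\textbf{Theorem~\ref{thm:all}} & all unbiased & every & exponential moments & one row\\ \hline
\textbf{Theorem~\ref{thm:unit}} & unit-norm & every & exponential moments & exact\\ \hline
\end{tabular}
\caption{Optimality and comparison results, read as statements about random projections.}
\label{tab:compare}
\end{table}

We answer the question affirmatively for exponential moments. The contributions are as follows.
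\begin{itemize}[leftmargin=*]
\item \emph{Optimality.} For every input, the spherical construction with $m+1$ rows dominates every construction with $m$ rows (Theorem~\ref{thm:all}). The extra row is not needed against unit-norm columns or columns with independent entries (Theorem~\ref{thm:unit}). An explicit rate $J_x(\varepsilon)$ governs the dimension: $1+\log(2/\delta)/J_x(\varepsilon)$ spherical rows suffice, and no log-concave tail bound for any construction can certify fewer than $(1-o(1))\log(1/\delta)/J_x(\varepsilon)$ as $\delta\to0$ (Proposition~\ref{prop:dimension}). Dependence between the columns of a stream does not help (Proposition~\ref{prop:dependent}).
\item \emph{Tools.} Theorem~\ref{thm:product} says that a density is positively correlated with any product of its smoothings. We apply it once in Gaussian space and once on the sphere. Theorem~\ref{thm:hw} is a Hanson-Wright inequality for spherical columns that matches the resulting lower bound up to one row, however large $n$ is.
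\item \emph{Application.} For the covariance factorization studied by \citet{li2024}, we identify the best perturbation law and its rate for each data set and each finite set of queries (Proposition~\ref{prop:uncertainty}).
\end{itemize}

\paragraph{Notations.}
We write $\sigma_m$ for the uniform law on $\Sph$, $\gamma$ for the standard Gaussian law on $\R^m$, and $\KL$ for relative entropy. The set $\mathcal C_n$ consists of the positive definite $n\times n$ matrices with unit diagonal. The input $x$ is always a unit vector. For i.i.d.\ columns with law $\mu$ we put
\[
\Lambda_{\mu,x}(\lambda)=\log\E e^{\lambda\Delta}\in(-\infty,\infty].
\]

\section{Optimality of the spherical construction}
\label{sec:main}

We first specify the competitors and the benchmark.

\begin{definition}[Construction]\label{def:construction}
A \emph{construction with $m$ rows} is a law $\mu$ on $\R^m$ that is invariant under $z\mapsto-z$ and satisfies $\E\norm z^2=1$. It is \emph{unit-norm} if it is supported on $\Sph$.
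\end{definition}

The normalization says that $\E\Delta=0$. Symmetry serves only to change the signs of the entries of $x$, and for $x\ge0$ our comparisons hold without it.

\begin{definition}[Log-determinant rate]
For $\lambda\ge0$ and $\varepsilon\in\R$, with $\inf\emptyset=\infty$, let
\begin{align*}
\psi_x(\lambda)&=\max_{C\in\mathcal C_n}\Big\{\lambda(x^\top Cx-1)+\tfrac12\log\det C\Big\},\\
J_x(\varepsilon)&=\inf\Big\{-\tfrac12\log\det C:\ C\in\mathcal C_n,\ x^\top Cx\ge1+\varepsilon\Big\}.
\end{align*}
\end{definition}

Neither function depends on the signs of the entries of $x$. The sets $\{C\in\mathcal C_n:\det C\ge c\}$ with $c>0$ are compact, so the maximum is attained and $J_x$ is lower semicontinuous. The function $J_x$ is also convex and non-decreasing. Its convex conjugate is $\psi_x$ on $[0,\infty)$ and is infinite elsewhere. Hence
\begin{equation}\label{eq:duality}
J_x(\varepsilon)=\sup_{\lambda\ge0}\{\lambda\varepsilon-\psi_x(\lambda)\}.
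\end{equation}

We now state the two tools, whose proofs are in Section~\ref{sec:proofs}.

\begin{definition}[Smoothing kernel]
A Markov kernel $Q$ on a probability space $(\Omega,\pi)$ is \emph{smoothing} if the measure $\pi(d\omega)Q(\omega,d\omega')$ is symmetric and $\int f\,Qf\,d\pi\ge0$ for all bounded measurable $f$. It is \emph{strictly smoothing} if equality forces $f=0$ a.e.
\end{definition}

\begin{greybox}
\begin{theorem}[Product inequality]\label{thm:product}
Let $Q_2,\dots,Q_n$ be smoothing kernels on $(\Omega,\pi)$. Let $g,g_1,\dots,g_n$ be bounded and strictly positive, with $\int g\,d\pi=1$, and suppose that $\log g$, $\log g_i$ and $\log Q_ig_i$ are integrable. Then
\[
\log\int g_1\prod_{i=2}^nQ_ig_i\,d\pi\ \ge\ \sum_{i=1}^n\int g\log\frac{g_i}{g}\,d\pi .
\]
In particular $\int g\prod_{i=2}^nQ_ig\,d\pi\ge1$. This last inequality is strict if $n\ge2$, the kernels are strictly smoothing, $\inf g>0$, and $g$ is not a.e.\ constant.
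\end{theorem}
\end{greybox}

\begin{remark}
The proof starts from the inequality $\int f/Qf\,d\pi\le1$. This is a form of the maximum diversity theorem of \citet{leinster2016}, and of the fact that spread is at most magnitude for positive definite spaces \citep{willerton2015}. Passing to products through the logarithm is in the spirit of \citet{liszegedy2011}. What is new here is the reduction of unequal weights to this setting.
\end{remark}

\begin{greybox}
\begin{theorem}[Log-determinant Hanson-Wright inequality]\label{thm:hw}
Let $m\ge2$ and let $z_1,\dots,z_n$ be i.i.d.\ with law $\sigma_m$. For every symmetric matrix $A=(a_{ij})$,
\[
\log\E\exp\Big(\sum_{i,j}a_{ij}\ip{z_i}{z_j}\Big)\le\max_{C\in\mathcal C_n}\Big\{\tr(AC)+\frac{m-1}2\log\det C\Big\}.
\]
\end{theorem}
\end{greybox}

\begin{remark}
Expressions of this type describe the $m\to\infty$ limit of the $m$-vector spin model \citep{stanley1968,kac1971}, and \citet{wainwright2006} obtained a log-determinant bound for binary variables from a maximum entropy argument. Our proof is also entropic. Its point is the coefficient $m-1$ with no additive error, including when $n>m$.
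\end{remark}

\begin{orangebox}
\begin{theorem}[One extra row beats every construction]\label{thm:all}
For every $m\ge1$, every construction $\mu$ with $m$ rows, every input $x$ and every $\lambda>0$,
\[
\Lambda_{\sigma_{m+1},x}(-\lambda)\ \le\ \Lambda_{\sigma_{m+1},x}(\lambda)\ \le\ m\,\psi_x(\lambda/m)\ \le\ \Lambda_{\mu,x}(\lambda).
\]
\end{theorem}
\end{orangebox}

\begin{proof}
By symmetry we may take $x\ge0$. For spherical columns, $\Delta=\sum_{i\ne j}x_ix_j\ip{z_i}{z_j}$ is a polynomial with non-negative coefficients in the entries of $\Pi$, and every monomial in these entries has non-negative mean. All moments of $\Delta$ are therefore non-negative, which gives the first inequality. The second is Theorem~\ref{thm:hw} in dimension $m+1$ with $A=\lambda xx^\top$. We prove the third.

\textbf{Step 1: the optimal matrix has one factor.}
Put $\beta=2\lambda/m$, and let $C$ attain the maximum in $\psi_x(\lambda/m)$. Differentiating in the off-diagonal entries gives
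\[
C^{-1}=D-\beta xx^\top,\qquad D=\diag(d_1,\dots,d_n).
\]
Since $C^{-1}\succ0$, we have $D\succ0$ and $\beta x^\top D^{-1}x<1$. The Sherman-Morrison formula yields
\[
C=D^{-1}+qq^\top,\qquad q=\Big(\frac{\beta}{1-\beta x^\top D^{-1}x}\Big)^{1/2}D^{-1}x .
\]
The diagonal of $C$ shows that $1/d_i=1-q_i^2$, so $0\le q_i<1$. Relabel the coordinates so that $q_1=\max_iq_i>0$. From $\tr(C^{-1}C)=n$ we also obtain
\begin{equation}\label{eq:trace}
\sum_i(d_i-1)=\beta\,x^\top Cx .
\end{equation}

\textbf{Step 2: reduction to a product of smoothings.}
Let $U,G_1,\dots,G_n$ be i.i.d.\ with law $\gamma$. The vectors $q_iU+(1-q_i^2)^{1/2}G_i$ are jointly Gaussian with covariance $C\otimes I_m$. We compute their density with respect to $\gamma^{\otimes n}$ once by conditioning on $U$ and once from $C^{-1}$. With the Mehler kernel $M_q$ of Example~\ref{ex:mehler}, this gives
\[
\int\prod_iM_{q_i}(y_i,u)\,\gamma(du)=(\det C)^{-m/2}\exp\Big(\frac\beta2\Big\|\sum_ix_iy_i\Big\|^2-\frac12\sum_i(d_i-1)\norm{y_i}^2\Big).
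\]
Both sides are continuous, so the identity holds for all $y_1,\dots,y_n\in\R^m$.

For now let $\mu$ be any compactly supported law, with no normalization. Let $\nu$ be the law of $\sqrt m\,z$, and put $w_i(y)=\exp(\frac12(d_i-1)\norm y^2)$. Multiply the identity by $\prod_iw_i(y_i)$ and integrate against $\nu^{\otimes n}$. In the notation $P_q$ of Example~\ref{ex:mehler},
\[
\E e^{\lambda\norm{\Pi x}^2}=(\det C)^{m/2}\int\prod_iP_{q_i}(w_i\nu)\,d\gamma .
\]

\textbf{Step 3: the product inequality.}
Take
\[
g=P_{q_1}\nu,\qquad g_i=P_{q_1}(w_i\nu),\qquad Q_i=P_{q_i/q_1}.
\]
Then $Q_ig_i=P_{q_i}(w_i\nu)$, and Example~\ref{ex:mehler} verifies the hypotheses of Theorem~\ref{thm:product}. Let $(Y,V)$ have law $M_{q_1}(y,u)\,\nu(dy)\gamma(du)$. Then $Y$ has law $\nu$, $V$ has law $g\gamma$, and $g_i(V)/g(V)=\E[w_i(Y)\mid V]$. By the conditional Jensen inequality,
\[
\int g\log\frac{g_i}g\,d\gamma\ge\E\log w_i(Y)=\frac m2(d_i-1)\,\E\norm z^2 .
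\]
Theorem~\ref{thm:product} and \eqref{eq:trace} now give
\begin{equation}\label{eq:unnormalized}
\log\E e^{\lambda\norm{\Pi x}^2}\ge\frac m2\log\det C+\lambda\,x^\top Cx\;\E\norm z^2 .
\end{equation}

\textbf{Step 4: conclusion.}
For a general construction $\mu$, let $\mu_R$ be $\mu$ conditioned on $\norm z\le R$. Then $\Lambda_{\mu,x}(\lambda)\ge n\log\mu(\norm z\le R)+\Lambda_{\mu_R,x}(\lambda)$. The matrix $C$ does not depend on the column law. We apply \eqref{eq:unnormalized} to $\mu_R$ and let $R\to\infty$ to get
\[
\Lambda_{\mu,x}(\lambda)\ge\frac m2\log\det C+\lambda(x^\top Cx-1)=m\,\psi_x(\lambda/m).\qedhere
\]
\end{proof}

\begin{remark}
For the spherical construction itself, with $m\ge2$, we obtain
\[
m\,\psi_x\Big(\frac\lambda m\Big)\le\Lambda_{\sigma_m,x}(\lambda)\le(m-1)\,\psi_x\Big(\frac\lambda{m-1}\Big).
\]
Neither $m$ nor $m-1$ can be improved. Indeed, take $x=(1,1)/\sqrt2$. Then $k\psi_x(\lambda/k)$ is asymptotic to $\lambda^2/(2k)$ at zero and equals $\lambda-\frac k2\log\lambda+O(1)$ at infinity. The middle term behaves in this way with $k=m$ at zero and with $k=m-1$ at infinity.
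\end{remark}

\subsection{Exact optimality among unit-norm constructions}

Against the classical constructions the extra row can be removed. We use the product inequality again, now on the sphere.

\begin{orangebox}
\begin{theorem}[Exact optimality]\label{thm:unit}
Let $m\ge2$, and let $\mu$ be a construction with $m$ rows that is unit-norm or has independent entries. For every input $x$ and every $\lambda>0$,
\[
\Lambda_{\sigma_m,x}(-\lambda)\le\Lambda_{\sigma_m,x}(\lambda)\le\Lambda_{\mu,x}(\lambda).
\]
The second inequality is strict if $\mu\ne\sigma_m$ and $x$ has at least two non-zero entries.
\end{theorem}
\end{orangebox}

\begin{proof}
The first inequality is part of Theorem~\ref{thm:all}. For the second, discard the zero entries of $x$ and assume $x_1\ge\dots\ge x_n>0$. Put $\phi_\mu(u)=\E e^{\ip zu}$ and let $G$ have law $\gamma$. Then
\begin{equation}\label{eq:linearize}
\E e^{\lambda\norm{\Pi x}^2}=\E e^{\sqrt{2\lambda}\ip{\Pi x}G}=\E\prod_i\phi_\mu\big(\sqrt{2\lambda}\,x_iG\big).
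\end{equation}

Suppose that $\mu$ is unit-norm. Condition on $\norm G$ and put $t_i=\sqrt{2\lambda}\,x_i\norm G$. In the notation of Lemma~\ref{lem:vmf}, the conditional mean of the last product is
\[
\prod_i\Phi(t_i)\cdot\int\prod_iK_{t_i}\mu\,d\sigma_m .
\]
The first factor does not depend on $\mu$, and the integral equals $1$ for $\mu=\sigma_m$. The function $g=K_{t_1}\mu$ is a continuous and strictly positive density. By Lemma~\ref{lem:vmf}, $K_{t_i}\mu=Q_ig$ for strictly smoothing kernels $Q_i$, and $g$ is constant only if $\mu=\sigma_m$. Theorem~\ref{thm:product} shows that the integral is at least $1$, and exceeds $1$ if $n\ge2$ and $\mu\ne\sigma_m$. Averaging over $\norm G$ settles this case.

Suppose next that $z=(\xi_1,\dots,\xi_m)$ has independent entries, and put $v_k=(\E\xi_k^2)^{1/2}$. Each $\xi_k$ is symmetric and $a\mapsto\cosh\sqrt a$ is convex, so
\[
\phi_\mu(u)=\prod_k\E\cosh(u_k\xi_k)\ge\prod_k\cosh(u_kv_k)=\phi_{\mu'}(u).
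\]
Here $\mu'$ is the law of $(\pm v_1,\dots,\pm v_m)$ with independent signs, which is unit-norm and differs from $\sigma_m$. By \eqref{eq:linearize}, $\Lambda_{\mu,x}(\lambda)\ge\Lambda_{\mu',x}(\lambda)$, and the first case applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:unit} covers the Gaussian, binary-coin, sparse and symmetric i.i.d.\ sub-Gaussian constructions. It compares both tails of the spherical construction with the upper tail of the competitor, which is what a two-sided guarantee needs. The lower tails alone are not ordered in this way. For $x=(1,1,1)/\sqrt3$, binary coins always give $\norm{\Pi x}^2\ge1/3$, whereas three spherical columns can nearly cancel.
\end{remark}

\subsection{Failure probability and dimension}

Chernoff and Bernstein bounds are log-concave functions of the distortion level. Within this class of guarantees we can determine the best possible dimension for each input.

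\begin{orangebox}
\begin{proposition}\label{prop:dimension}
Fix an input $x$ and $\varepsilon>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The spherical construction with $m\ge2$ rows satisfies $\prob(|\Delta|\ge\varepsilon)\le2e^{-(m-1)J_x(\varepsilon)}$.
\item Suppose that a construction with $m$ rows satisfies $\prob(\Delta\ge t)\le e^{-H(t)}$ for all $t\ge0$, where $H$ is convex, finite near $\varepsilon$, and $H(0)\le0$. If $\delta=e^{-H(\varepsilon)}\le1/e$, then
\[
m\,J_x(\varepsilon)\ge\log(1/\delta)-\log\log(1/\delta)-1 .
\]
\end{enumerate}
\end{proposition}
\end{orangebox}

\begin{proof}
Part (i) follows from Markov's inequality on each side, Theorem~\ref{thm:all} and \eqref{eq:duality}.

For (ii), put $L=H(\varepsilon)\ge1$ and let $a$ be a subgradient of $H$ at $\varepsilon$. Since $0\ge H(0)\ge L-a\varepsilon$, we have $a>0$ and $t_0:=\varepsilon-L/a\ge0$. For $t\ge t_0$, convexity gives $\prob(\Delta\ge t)\le e^{-a(t-t_0)}$. Hence $\E e^{\lambda\Delta}\le e^{\lambda t_0}/(1-\lambda/a)$ for $0\le\lambda<a$. With $\lambda=a(1-1/L)$, equation \eqref{eq:duality} and Theorem~\ref{thm:all} yield
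\[
mJ_x(\varepsilon)\ge\lambda\varepsilon-m\psi_x(\lambda/m)\ge\lambda\varepsilon-\Lambda_{\mu,x}(\lambda)\ge L-1-\log L.\qedhere
\]
\end{proof}

Thus every log-concave guarantee with failure probability $\delta\le1/e$ transfers to the spherical construction with one more row, with failure probability at most $2e\delta\log(1/\delta)$.

\begin{remark}
If the entries of $\Pi$ are i.i.d.\ copies of $\xi/\sqrt m$ for a fixed symmetric $\xi$ of variance one, then $\Delta$ is an average of $m$ i.i.d.\ variables. Cram\'er's theorem and the one-row case of Theorem~\ref{thm:all} then give the unconditional bound $\lim_m-\frac1m\log\prob(\Delta\ge\varepsilon)\le J_x(\varepsilon)$.

For general laws, some assumption linking different distortion levels is necessary. Let $x=(1,1)/\sqrt2$, and draw the columns with random signs from $N$ unit vectors whose mutual inner products are below $\varepsilon\le1$ in absolute value. Then $\prob(|\Delta|\ge\varepsilon)=1/N$. An orthonormal basis therefore beats the sphere at a single very small $\varepsilon$, and for fixed $\varepsilon$ and large $m$ the single-level question contains the problem of the best rate of spherical codes.
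\end{remark}

\subsection{Dependent columns}

Dependent columns can favor particular coordinates. In an unbounded stream, however, they cannot favor all signed rearrangements of an input.

\begin{orangebox}
\begin{proposition}\label{prop:dependent}
Let $z_1,z_2,\dots$ be random vectors in $\R^m$, $m\ge2$, with an arbitrary joint law and $\E\norm{z_j}^2=1$. For an input $x\in\R^n$ and $\lambda>0$, put
\[
S=\sup\ \E\exp\Big(\lambda\Big\|\sum_{i=1}^ns_ix_iz_{j_i}\Big\|^2-\lambda\Big),
\]
where the supremum is over signs $s_i$ and distinct indices $j_i$. Then $\log S\ge m\psi_x(\lambda/m)$. If all $z_j$ have unit norm, then $\log S\ge\Lambda_{\sigma_m,x}(\lambda)$.
\end{proposition}
\end{orangebox}

\begin{proof}
Assume $S<\infty$, $x\ge0$ and $x_1>0$. Let the signs be independent and uniform. Conditionally on the $z_j$, Jensen's inequality shows that deleting terms from the sum cannot increase the average of the exponential over the signs. Keeping only the first term gives $\sup_j\E e^{\lambda x_1^2\norm{z_j}^2}\le e^\lambda S$. So the truncated vectors $z_j^R=z_j\mathbf 1\{\norm{z_j}\le R\}$ satisfy $\tau_R:=\inf_j\E\norm{z_j^R}^2\to1$ as $R\to\infty$.

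Let $\mu_N$ be the empirical law of $\pm z_1^R,\dots,\pm z_N^R$. Among $n$ independent uniform indices in $\{1,\dots,N\}$, a repetition has probability at most $n^2/N$. Using the deletion property once more,
\[
\E e^{\Lambda_{\mu_N,x}(\lambda)}\le S+n^2e^{\lambda nR^2}/N .
\]
By \eqref{eq:unnormalized} and Jensen's inequality, the logarithm of the left side is at least $\frac m2\log\det C+\lambda(\tau_R\,x^\top Cx-1)$. Let $N\to\infty$ and then $R\to\infty$. In the unit-norm case, take $R=1$ and apply Theorem~\ref{thm:unit} to $\mu_N$ instead.
\end{proof}

\section{Typical kernels and inputs}
\label{sec:typical}

This section supplies the facts about Gaussian space and the sphere that the proofs use, and then evaluates the rate. The first lemma can also be derived from the Bessel ratio bounds of \citet{amos1974}.

\begin{lemma}[Entropy and mean]\label{lem:entropy}
Let $m\ge2$, and let $\rho\ll\sigma_m$ be a probability measure with mean $b$. Then
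\[
\KL(\rho\,\|\,\sigma_m)\ge-\frac{m-1}2\log(1-\norm b^2).
\]
\end{lemma}

\begin{proof}
Put $r=\norm b<1$. One coordinate of a uniform point on $\Sph$ has density proportional to $(1-u^2)^{(m-3)/2}$. The map $v=(u-r)/(1-ru)$ is a bijection of $(-1,1)$, and
\[
(1-v^2)^{\frac{m-3}2}\,dv=(1-r^2)^{\frac{m-1}2}(1-ru)^{-(m-1)}(1-u^2)^{\frac{m-3}2}\,du .
\]
So $F(z)=-(m-1)\log(1-\ip bz)$ satisfies $\int e^Fd\sigma_m=(1-r^2)^{-(m-1)/2}$. By Jensen's inequality, $\int F\,d\rho\ge-(m-1)\log(1-r^2)$. The claim follows from the Gibbs inequality $\KL(\rho\,\|\,\sigma_m)\ge\int F\,d\rho-\log\int e^Fd\sigma_m$.
\end{proof}

\begin{example}[Mehler kernels]\label{ex:mehler}
For $0\le q<1$, the density of $N(qu,(1-q^2)I_m)$ with respect to $\gamma$ is
\[
M_q(y,u)=(1-q^2)^{-m/2}\exp\Big(\frac{2q\ip yu-q^2\norm y^2-q^2\norm u^2}{2(1-q^2)}\Big).
\]
For a finite measure $\nu$ put $P_q\nu(u)=\int M_q(y,u)\,\nu(dy)$. For a function $f$ put $P_qf=P_q(f\gamma)$ and $P_1f=f$. The kernel $M_q$ is symmetric and $P_pP_q=P_{pq}$. Hence $P_q=P_{\sqrt q}^2$ is smoothing on $(\R^m,\gamma)$ for all $q\in[0,1]$.

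Let $q<1$, and let $\nu$ be a non-zero positive measure with compact support. Then $P_q\nu$ is strictly positive, and it is bounded because $M_q(y,u)\le(1-q^2)^{-m/2}e^{\norm y^2/2}$. The formula also shows that $|\log P_q\nu(u)|=O(1+\norm u^2)$, which is $\gamma$-integrable.
\end{example}

On the sphere the relevant kernels are those of von Mises and Fisher. They are mixtures of heat kernels \citep{hartman1974}, but they do not form a semigroup. The maximum principle provides the substitute that we need.

\begin{lemma}[Von Mises-Fisher kernels]\label{lem:vmf}
Let $m\ge2$. For $t>0$, $\theta\in\Sph$ and a probability measure $\mu$ on $\Sph$, put
\[
\Phi(t)=\int e^{t\ip z\theta}\sigma_m(dz),\qquad K_t\mu(\theta)=\frac1{\Phi(t)}\int e^{t\ip z\theta}\mu(dz).
\]
For $0<s\le t$ there is a strictly smoothing kernel $Q$ on $(\Sph,\sigma_m)$ with $K_s\mu=QK_t\mu$ for all $\mu$. Moreover, $K_t\mu$ is constant only if $\mu=\sigma_m$.
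\end{lemma}

\begin{proof}
Let $K_t$ act on functions by $K_tf=K_t(f\sigma_m)$. By the Funk-Hecke and Rodrigues formulas \citep{dai2013}, it multiplies the spherical harmonics of degree $l$ by
\[
\alpha_l(t)=\frac{c_{l,m}\,t^l}{\Phi(t)}\int_{-1}^1e^{tu}(1-u^2)^{l+\frac{m-3}2}\,du,
\]
where $c_{l,m}>0$. Thus $\alpha_l(t)>0$, and $\alpha_0(t)=1$. Define $Q=K_sK_t^{-1}$ on finite sums of spherical harmonics, so that $Q1=1$.

Let $p\ge0$ be such a sum, and put $F(y)=\int e^{\ip zy}(K_t^{-1}p)(z)\,\sigma_m(dz)$ for $y\in\R^m$. Since $\norm z=1$, we have $\sum_k\partial_k^2F=F$. On the sphere of radius $t$, $F(t\theta)=\Phi(t)p(\theta)\ge0$. At a negative minimum inside that sphere we would have $\sum_k\partial_k^2F\ge0>F$, which is impossible. Therefore $\Phi(s)Qp(\theta)=F(s\theta)\ge0$.

So $Q$ preserves positivity and constants. It is a contraction in the supremum norm, extends to all continuous functions, and is given by a Markov kernel by the Riesz representation theorem. It is diagonal in an orthonormal basis of spherical harmonics, with eigenvalues $\alpha_l(s)/\alpha_l(t)>0$, so it is strictly smoothing. Finally, $\int Y\,K_t\mu\,d\sigma_m=\alpha_l(t)\int Y\,d\mu$ for each harmonic $Y$ of degree $l$. This gives $QK_t\mu=K_s\mu$, and it shows that $K_t\mu$ determines $\mu$.
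\end{proof}

\begin{lemma}[Size of the rate]\label{lem:rate}
Let $h(u)=u-\log(1+u)$, and suppose that $\kappa=1-\sum_ix_i^4>0$. For $\varepsilon>0$,
\[
\tfrac12h(\varepsilon/\sqrt\kappa)\le J_x(\varepsilon)\le\tfrac12h(-\varepsilon/\sqrt\kappa),
\]
where the upper bound requires $\varepsilon<\sqrt\kappa$. If $\kappa=0$, then $J_x(\varepsilon)=\infty$.
\end{lemma}

\begin{proof}
Write $C=I+E$ and $r=\norm E_F$. The eigenvalues $e_j$ of $E$ sum to zero, so $-\log\det C=\sum_jh(e_j)$. The function $h(u)/u^2=\int_0^1s(1+su)^{-1}ds$ is decreasing and $|e_j|\le r$. Hence $-\log\det C\ge h(r)$, and $-\log\det C\le h(-r)$ if $r<1$. The matrix $B=xx^\top-\diag(x_i^2)$ has $\norm B_F^2=\kappa$, so $x^\top Cx-1=\tr(BE)\le\sqrt\kappa\,r$. This proves the lower bound and the case $\kappa=0$. The choice $E=\varepsilon B/\kappa$ proves the upper bound.
\end{proof}

In particular $J_x(\varepsilon)\sim\varepsilon^2/(4\kappa)$ as $\varepsilon\to0$. For every input, $J_x(\varepsilon)$ strictly exceeds the upper-tail exponent $h(\varepsilon)/2$ of the Gaussian construction.

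\begin{example}[Equal weights]\label{ex:flat}
Let $x$ have $k\ge2$ non-zero entries of equal magnitude, and let $0<\varepsilon<k-1$. Zero entries can be discarded by Fischer's determinant inequality. By concavity of $\log\det$, we can then average $C$ over permutations, which gives
\[
J_x(\varepsilon)=-\frac12\log(1+\varepsilon)-\frac{k-1}2\log\Big(1-\frac\varepsilon{k-1}\Big).
\]
For $k=2$ this is $-\frac12\log(1-\varepsilon^2)$, while binary coins have exponent $\frac{1+\varepsilon}2\log(1+\varepsilon)+\frac{1-\varepsilon}2\log(1-\varepsilon)$. The two first differ at order $\varepsilon^4$, and their ratio is unbounded as $\varepsilon\to1$. At $\varepsilon=1/2$, the spherical, binary and Gaussian exponents are $0.144$, $0.131$ and $0.047$.
\end{example}

\section{Proofs of Theorems~\ref{thm:product} and~\ref{thm:hw}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
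\textbf{Step 1: a harmonic mean inequality.}
Let $Q$ be smoothing, and let $f$ be bounded with $\inf f>0$. Put $u=1/Qf$, $w=fu$ and $a=\int w\,d\pi$. We use $2u(\omega)u(\omega')\le u(\omega)^2+u(\omega')^2$ and the symmetry of $Q$:
\[
\int w\,Qw\,d\pi\le\iint f(\omega)f(\omega')u(\omega)^2\,\pi(d\omega)Q(\omega,d\omega')=\int fu^2\,Qf\,d\pi=a .
\]
Since $Q$ preserves constants and integrals, this reads
\begin{equation}\label{eq:harmonic}
a^2+\int(w-a)\,Q(w-a)\,d\pi\le a .
\end{equation}
The integral is non-negative, so $a=\int f/Qf\,d\pi\le1$. The same bound holds for every bounded $f>0$, by applying it to $f+\eta$ and using Fatou's lemma as $\eta\downarrow0$.

\textbf{Step 2: one factor.}
For $i\ge2$, Jensen's inequality under the probability measure $g\pi$ gives
\[
\int g\log\frac{g_i}{g\,Q_ig_i}\,d\pi\le\log\int\frac{g_i}{Q_ig_i}\,d\pi\le0 .
\]
That is, $\int g\log Q_ig_i\,d\pi\ge\int g\log(g_i/g)\,d\pi$.

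\textbf{Step 3: all factors.}
By Jensen's inequality under the same measure,
\[
\log\int g_1\prod_{i\ge2}Q_ig_i\,d\pi\ge\int g\log\frac{g_1}g\,d\pi+\sum_{i\ge2}\int g\log Q_ig_i\,d\pi .
\]
Step 2 now proves the inequality.

\textbf{Step 4: equality.}
Let $g_1=\dots=g_n=g$ with $\inf g>0$, let the kernels be strictly smoothing, and put $a_i=\int g/Q_ig\,d\pi\le1$. Steps 2 and 3 show that $\int g\prod_{i\ge2}Q_ig\,d\pi\ge\prod_{i\ge2}a_i^{-1}$. If the left side equals $1$, then every $a_i$ equals $1$, and \eqref{eq:harmonic} forces $Q_ig=g$ a.e. It follows that $\int g^nd\pi=1=\int g\,d\pi$. For $n\ge2$ this means $g=1$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hw}]
\textbf{Step 1: tilting.}
Let $Z$ be the expectation in the statement, and let $\nu$ have density $Z^{-1}\exp(\sum a_{ij}\ip{z_i}{z_j})$ with respect to $\sigma_m^{\otimes n}$. Put $C_{ij}=\E_\nu\ip{z_i}{z_j}$. Since $\nu$ has full support, $c^\top Cc=\E_\nu\norm{\sum c_iz_i}^2>0$ for $c\ne0$, so $C\in\mathcal C_n$. By the definition of relative entropy,
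\[
\log Z=\tr(AC)-\KL(\nu\,\|\,\sigma_m^{\otimes n}).
\]

\textbf{Step 2: chain rule.}
Let $b_i=\E_\nu[z_i\mid z_1,\dots,z_{i-1}]$. We apply Lemma~\ref{lem:entropy} to each conditional law and then use Jensen's inequality:
\[
\KL(\nu\,\|\,\sigma_m^{\otimes n})\ge-\frac{m-1}2\sum_i\E_\nu\log(1-\norm{b_i}^2)\ge-\frac{m-1}2\sum_i\log(1-\E_\nu\norm{b_i}^2).
\]

\textbf{Step 3: linear prediction.}
Let $C_i$ be the leading $i\times i$ block of $C$, with $\det C_0=1$. The conditional mean predicts $z_i$ at least as well as any linear combination of the earlier columns, so
\[
1-\E_\nu\norm{b_i}^2=\E_\nu\norm{z_i-b_i}^2\le\min_{c\in\R^{i-1}}\E_\nu\Big\|z_i-\sum_{j<i}c_jz_j\Big\|^2=\frac{\det C_i}{\det C_{i-1}} .
\]
The product of these ratios is $\det C$. Hence $\KL(\nu\,\|\,\sigma_m^{\otimes n})\ge-\frac{m-1}2\log\det C$, and Step 1 completes the proof.
\end{proof}

\section{Application in uncertainty estimation}

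We return to the linear model of \citet[Section~5]{li2024}. Let $\Sigma_0\in\R^{d\times d}$ be the prior covariance and $\tau^2$ the noise variance. The features $f_1,\dots,f_T\in\R^d$ are fixed in advance; for features chosen adaptively, see \citet{li2025}. Put
\[
X=(\Sigma_0^{-1/2},f_1/\tau,\dots,f_T/\tau)^\top,\qquad\Sigma=(X^\top X)^{-1}.
\]
The algorithm draws $d+T$ independent perturbations in $\R^m$, which form the columns of $\Pi$. It maintains $\mathbf A=\Sigma X^\top\Pi^\top$ as an approximate factor of the posterior covariance $\Sigma$. At a query $v\ne0$, the relative error of the reported variance is
\[
\mathrm{err}(v)=\frac{v^\top\mathbf A\mathbf A^\top v}{v^\top\Sigma v}-1=\norm{\Pi x_v}^2-1,\qquad x_v=\frac{X\Sigma v}{\norm{X\Sigma v}} .
\]

\begin{proposition}\label{prop:uncertainty}
Let $\mathcal X$ be a finite set of non-zero queries, let $m\ge2$ and $\varepsilon>0$, and put $J=\min_{v\in\mathcal X}J_{x_v}(\varepsilon)$.
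\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Spherical perturbations give $\max_{v\in\mathcal X}|\mathrm{err}(v)|<\varepsilon$ with probability at least $1-\delta$ whenever $(m-1)J\ge\log(2|\mathcal X|/\delta)$. For any data, it suffices that
\[
m\ge1+4(1+\varepsilon)\varepsilon^{-2}\log(2|\mathcal X|/\delta).
\]
\item Suppose that some construction satisfies $\prob(\max_{v\in\mathcal X}|\mathrm{err}(v)|\ge t)\le e^{-H(t)}$ for all $t\ge0$, with $H$ and $\delta$ as in Proposition~\ref{prop:dimension}(ii). Then $mJ\ge\log(1/\delta)-\log\log(1/\delta)-1$.
\item Among constructions that are unit-norm or have independent entries, the spherical one minimizes $\E e^{\lambda\,\mathrm{err}(v)}$ simultaneously for all data, all queries and all $\lambda>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), combine Proposition~\ref{prop:dimension}(i) with a union bound, and note that $J\ge h(\varepsilon)/2\ge\varepsilon^2/(4(1+\varepsilon))$ by Lemma~\ref{lem:rate}. For (ii), apply Proposition~\ref{prop:dimension}(ii) to a query that attains $J$. Part (iii) is Theorem~\ref{thm:unit} with $x=x_v$.
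\end{proof}

Part (i) lowers the constant $64$ of \citet{li2024} for finite query sets to $4(1+\varepsilon)$. For an example of the dependence on the data, take one-hot features with $\Sigma_0=I$ and $\tau=1$. A state that has been visited $k-1$ times gives the input of Example~\ref{ex:flat}. The advantage over Gaussian perturbations is thus largest at rarely visited states.

\section{Conclusion}

In terms of exponential moments, the column law of a random projection does not have to be tuned to the data. The spherical law is exactly optimal among unit-norm constructions and those with independent entries, and it is within one row of optimal among all constructions. Its performance on each input is described by a log-determinant program.

We leave two questions open. The first is whether the extra row in Theorem~\ref{thm:all} can be removed for every column law. The second is whether the spherical law also minimizes each moment $\E\norm{\Pi x}^{2k}$ separately, as it does among unit-norm laws for inputs with two non-zero entries.

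\end{document}
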